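# When Can In-context Learning Be Guaranteed Not to Hurt: A Theory of Demonstration Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations let a large language model (LLM) solve problems that it misses zero-shot, but they also spoil answers that were correct. We determine when a mechanism for rejecting demonstrations can keep their benefit while being *safe*, meaning that its expected accuracy is never below zero-shot accuracy. We allow no tolerance and make no assumption on the architecture or the selection method. The answer is governed by *refutations*: sets of observed improvements on which, given our prior knowledge, zero-shot could not have been right instead. A safe rule cannot benefit from demonstrations before a refutation appears. Conversely, a single safe rule recovers their benefit on every task within a constant multiple of that time, plus the usual cost of validation up to a logarithm. With $M$ calibration problems, the worst-case price of safety is exactly $\min\{1,d/(M+1)\}$, where $d$ is a VC-type dimension. We also give a parameter-free rule, ERASE, which attains this price up to a constant with linearly many LLM calls and extends to every bounded loss.

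## 1 Introduction

In-context learning (ICL) is a standard way to improve the mathematical reasoning of LLMs. A few solved problems are placed in the prompt, and the model answers a new one.

However, the improvement is unreliable. Liu et al. (2024) report that one demonstration turns correct answers into wrong ones at rates between 1.83% and 34.96%. For linearized attention, they give a sufficient condition for a demonstration to help. Their method, LMS3, returns to zero-shot prompting when a similarity rank suggests that this condition fails. The rank is only a proxy, so the method is not proved to match zero-shot accuracy. Their mechanism leads to a basic question: *When can a rejection rule guarantee zero-shot accuracy and still keep the benefit of demonstrations?*

Ordinary validation does not settle this. If few-shot prompting is slightly worse, a hold-out test sometimes selects it, and the expected accuracy falls below zero-shot. Statistical safeguards therefore usually allow a tolerance or a failure probability.

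We show that both can be removed, and we identify the resource needed to do so. Take some problems on which the demonstrations helped, and imagine that the zero-shot answers had been correct instead. If this contradicts what we know, we call it a *refutation*. The knowledge can be as weak as "each problem has one answer", and it need not determine the answer to the query. Our contributions are:

- **A characterization for every task.** The time $\tau$ until a refutation appears is a lower bound on the calibration size of every safe rule. One safe rule needs only $O(\tau)$ examples beyond a validation term (Theorems 1 and 3).
- **The exact price of safety.** We compute the minimax loss relative to few-shot prompting. The upper bound also covers selection among arbitrarily many prompts, and it strengthens the optimal multiclass bound of Pabbaraju (2026) (Theorem 2).
- **An efficient method.** ERASE is safe and loses only $O(1/M)$ accuracy to few-shot prompting whenever the dimension or the refutation time is finite (Theorems 4 and 5).

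## 2 Related Work

**In-context Learning.** Demonstrations are commonly chosen by similarity (Liu et al. 2022). The analysis of Liu et al. (2024) builds on the view of attention as a gradient step (Dai et al. 2023). Closest to our goal, Wynn et al. (2026) use risk control to keep a model within a tolerance $\epsilon>0$ of its zero-shot loss. We study $\epsilon=0$.

**Safe Improvement.** High-confidence policy improvement (Thomas et al. 2015) allows a failure probability. Conformal risk control (Angelopoulos et al. 2024) bounds an expected loss at a chosen level, and we borrow its device of assigning the worst outcome to the query. Bousquet et al. (2022) point out that switching to a possibly worse predictor raises the expected error. They obtain monotone learners by first degrading the incumbent, which is not possible when the baseline is fixed. Reliable learners (Rivest and Sloan 1988; El-Yaniv and Wiener 2010) act only on answers that they can deduce. This is safe, but it can forfeit the entire benefit even in dimension one.

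**One-inclusion Graphs.** Haussler, Littlestone, and Warmuth (1994) proved the error bound $d/(M+1)$ for VC dimension $d$. Pabbaraju (2026) proved it for the DS dimension of Daniely and Shalev-Shwartz (2014), using the spanning argument of Hanneke et al. (2026). Theorem 2 adapts these two algebraic arguments and adds a matching step that confines the dimension to the baseline's mistakes. For two labels, such a matching also follows from shifting (Haussler 1995). Vertex-dependent error budgets appear in agnostic learning (Long 1999; Mathiasen, Qian, and Zhivotovskiy 2026). Daskalakis and Golowich (2024) use random walks with a yes/no consistency oracle, without a guarantee relative to a baseline.

## 3 Theoretical Analysis

**Notations.** Problems $x$ and final answers $y$ range over countable sets. Let $g(x)$ be the zero-shot answer. Let $h(x)$ be the answer after a fixed method, such as LMS3, has chosen demonstrations from its pool. Both functions are arbitrary, and a decoding seed may be included in $x$. An example $(x,y)$ is

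- *helped* if $h(x)=y\ne g(x)$;
- *hurt* if $g(x)=y\ne h(x)$;
- *neutral* otherwise.

A list $S$ of examples has $w(S)$ helped and $z(S)$ hurt entries. We write $S^+$ for the helped entries, $S^\circ$ for all the others, and $+$ for concatenation.

Our *knowledge* is a nonempty collection $\mathcal K$ of finite lists, called *consistent*, which is closed under reordering and deleting entries. For instance, $\mathcal K$ may consist of all lists in which equal problems have equal answers, or of all lists labeled by some function in a given class.

A *rule* receives $M$ calibration examples and a query $x$, and outputs an answer. It may be randomized and may depend on $g,h,\mathcal K$. Without loss of generality, it first shuffles the calibration list. A *rejection rule* either accepts and outputs $h(x)$, or rejects and outputs $g(x)$.

Put $n=M+1$. The *gain* of a rule on a list $S$ of length $n$ is

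$$G(S)=\sum_{i=1}^n\Big(\Pr[\mathrm{rule}(S_{-i},x_i)=y_i]-\mathbf 1\{g(x_i)=y_i\}\Big).$$

The rule is **safe** if $G(S)\ge0$ for every consistent $S$ of length $n$.

Call a joint distribution of the calibration and test examples *admissible* if it is exchangeable and almost surely consistent. A random split of a fixed consistent benchmark is one example. Let $\mathrm{Acc}$, $\mathrm{Acc}_g$ and $\mathrm{Acc}_h$ be the expected test accuracies of the rule, of $g$ and of $h$. By exchangeability,

$$\mathrm{Acc}-\mathrm{Acc}_g=\mathbb E\,G(S)/n. \tag{1}$$

A random ordering of one consistent list is admissible. Safety is therefore equivalent to $\mathrm{Acc}\ge\mathrm{Acc}_g$ for every admissible distribution. The *regret* is $\mathrm{Acc}_h-\mathrm{Acc}$.

To *erase* a helped entry is to replace its answer by $g(x)$, which makes it hurt. Let $S^T$ be $S$ with a set $T$ of helped positions erased. The list $S$ is **refutable** if $S^T$ is inconsistent for some $T$, possibly empty. Any list containing a refutable list is refutable.

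A *task* is a distribution $P$ on examples such that all lists from its support are consistent. On a task, examples are drawn i.i.d. Let $p$ be the probability of a helped example, and let $\Delta=\mathrm{Acc}_h-\mathrm{Acc}_g\le p$. If $p>0$, let $P_+$ be $P$ conditioned on being helped, and define

$$\rho(t)=\Pr\big[\text{a list of $t$ draws from $P$ and one from $P_+$ is refutable}\big],$$

where all draws are independent. The **refutation time** is $\tau=\min\{t\ge0:\rho(t)\ge 1/2\}$. It is finite exactly when some list from the support of $P$ is refutable.

**Analogy to Network Flow.** Let $\alpha(S,i)$ be the probability that a rejection rule accepts on input $(S_{-i},x_i)$. If $i$ is helped, the rule cannot distinguish $S$ from $S^{\{i\}}$ at position $i$. Hence

$$G(S)=\sum_{i\text{ helped}}\alpha(S^{\{i\}},i)-\sum_{i\text{ hurt}}\alpha(S,i). \tag{2}$$

The acceptance probabilities form a flow from each $S^{\{i\}}$ to $S$, and $G$ is the net inflow. Safety says that all flow originates at inconsistent lists.

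**Theorem 1 (Refutations are necessary).** *If a list of length $n$ is not refutable, every safe rejection rule rejects at each of its helped and hurt positions.*

*Consequently, on a task with $p>0$, a safe rejection rule accepts a helped query with probability at most $\rho(M)$, and $\mathrm{Acc}-\mathrm{Acc}_g\le p\rho(M)$. Accepting half of the helped queries requires $M\ge\tau$.*

*Proof.* We use induction on $w(S)$. For each helped $i$, the list $S^{\{i\}}$ is not refutable and has fewer helped entries. Thus $\alpha(S,i)=\alpha(S^{\{i\}},i)=0$, and the first sum in (2) vanishes. Since $S$ is consistent, safety forces the second sum to vanish as well.

Given a helped query, the full list is refutable with probability $\rho(M)$. Only helped queries can contribute an improvement. $\square$

**Extension to Many Prompts.** The converse rests on a result that holds for selection as well as rejection. Give each problem a *menu* $A(x)\ni g(x)$, consisting of the answers produced by the available prompts. Rejection is the case $A(x)=\{g(x),h(x)\}$.

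Following Daniely and Shalev-Shwartz (2014), call a list of problems *shattered* if it has a finite nonempty set of consistent answer vectors, taken from the menus, with this property: for each vector and each position, another vector in the set differs from it at that position only. The empty list is shattered.

For rejection, shattering means that all helped/hurt patterns on the list are consistent. The **flip dimension** $d$ is the supremum of the lengths of such lists.

Let $F(S)$ be the list of *fixable failures*, that is, the problems $x_i$ with $y_i\in A(x_i)\setminus\{g(x_i)\}$. Let $\dim(S)$ be the length of the longest shattered sublist of $F(S)$.

**Theorem 2 (Safe selection).** *For all menus, all $\mathcal K$ and all $M$, there is a rule answering from the menus such that every consistent $S$ of length $n$ satisfies*

$$G(S)\ \ge\ |F(S)|-\dim(S)\ \ge\ 0. \tag{3}$$

The proof is in Appendix 1. It matches each answer vector to a shattered subset of its own failures, and then distributes the mistakes by Hall's theorem.

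With unrestricted menus and a class of DS dimension $d_{DS}$, Theorem 2 gives expected error at most

$$\mathbb E[\dim(S)]/n\ \le\ \min\{1-\mathrm{Acc}_g,\ d_{DS}/n\}.$$

So the optimal bound $d_{DS}/n$ can be attained while never losing to an arbitrary given predictor. Moreover, only the dimension of that predictor's mistakes is charged.

**Corollary 1 (Exact price of safety).** *Suppose that some example with $g(x)=h(x)$ can be appended to every consistent list without losing consistency. Then*

$$\min_{\text{safe rejection rules}}\ \ \sup_{\text{admissible distributions}}\big(\mathrm{Acc}_h-\mathrm{Acc}\big)=\min\Big\{1,\frac d{M+1}\Big\}.$$

*Proof.* The regret equals $\mathbb E[w-z-G]/n$, and (3) gives $G\ge w-\min\{d,n\}$.

For the lower bound, take $\min\{d,n\}$ shattered problems, label all of them as helped, and pad the list to length $n$ with the given example. This list is not refutable. By Theorem 1, every safe rule has gain zero on it, whereas $h$ has gain $\min\{d,n\}$. $\square$

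The dimension can be very large or infinite. The next theorem needs no bound on it and no assumption that the answers are learnable.

**Theorem 3 (Refutations are sufficient).** *There is an absolute constant $c$ with the following property. For all $g,h,\mathcal K,M$, there is one safe rejection rule such that, for every task with $\Delta>0$ and every $\beta\in(0,1/2)$, the condition*

$$M\ \ge\ c\Big(\tau\ln\frac1\beta+\frac p{\Delta^2}\ln\frac n\beta\Big) \tag{4}$$

*implies that each query is accepted with probability at least $1-\beta-1/n$, and that $\mathrm{Acc}-\mathrm{Acc}_g\ge(1-\beta-1/n)\Delta$.*

The proof is in Appendix 2. By (3), a refutation earns a full unit of gain. The rule runs a validation test only after it has seen a refutation, so the test's possible harm is proportional to a gain that is large enough to cover it.

The factor $p/\Delta^2$ is the usual sample size of a hold-out comparison between $g$ and $h$. Theorems 1 and 3 thus match task by task: accepting half of the helped queries safely requires $\tau$ examples, and $O(\tau)$ examples plus the validation term suffice.

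## 4 ERASE: Method Design

The rules of Section 3 use matchings that may be exponentially large. We now give a rule that only needs to test whether a list is consistent.

> **ERASE.** If $g(x)=h(x)$, output this answer. Otherwise, append $(x,g(x))$ to the calibration list, call the result $L$, and repeat:
>
> 1. If $L$ is inconsistent, **accept**.
> 2. If $w(L)\le z(L)$, **reject**.
> 3. Erase a uniformly random helped entry of $L$.

The rule starts from the assumption that the demonstrations hurt the query. It then gives up the evidence in their favor, one example at a time. It accepts if a contradiction appears before their lead is exhausted.

**Theorem 4.** *For all $g,h,\mathcal K,M$:*

*(a) ERASE is safe.*

*(b) For every admissible distribution,*

$$\mathrm{Acc}\ \ge\ \max\Big\{\mathrm{Acc}_g,\ \mathrm{Acc}_h-\frac{4d+2}{M+1}\Big\}.$$

*(c) On every task with $p>0$, its regret is at most $46(4p\tau+1)/(M+1)$, even if $d=\infty$.*

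*Proof.* Let $\varphi(L)$ be the probability that the loop accepts when started at $L$. Fix a consistent $S$ with counts $w,z$. At a hurt position the loop starts at $S$, and at a helped position $i$ it starts at $S^{\{i\}}$. Therefore

$$G(S)=\sum_{i\text{ helped}}\varphi(S^{\{i\}})-z\,\varphi(S).$$

If $w\le z$, then $\varphi(S)=0$, so $G(S)\ge0\ge w-z$. If $w>z$, then $\varphi(S)$ is the average of the values $\varphi(S^{\{i\}})$, so

$$G(S)=(w-z)\,\varphi(S)\ \ge\ 0. \tag{5}$$

This proves (a).

Now erase the helped entries of $S$ in random order. Let $\sigma\le w$ be the largest $j$ such that the list is consistent after each of the first $j$ erasures. Each erasure lowers $w-z$ by two. For $w>z$, the loop therefore rejects exactly when $\sigma\ge\lceil(w-z)/2\rceil$. By (5) and Markov's inequality,

$$w-z-G(S)\ \le\ 2\,\mathbb E\sigma. \tag{6}$$

This also holds for $w\le z$.

To bound $\sigma$, we use Pajor's lemma (Pajor 1985): for a family $\mathcal F$ of subsets of a finite set, at least $|\mathcal F|$ subsets $T$ satisfy $\{T\cap T':T'\in\mathcal F\}=2^T$.

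Fix $R\le w$. Let $Q$ be a uniform set of $R$ helped positions, and let $T$ be a uniform subset of $Q$. Given its size, $T$ is distributed as an initial segment of the random order. Hence $\Pr[\sigma\ge R]\le\Pr[S^T\text{ is consistent}]$.

Apply the lemma to $\mathcal F=\{T'\subseteq Q:S^{T'}\text{ is consistent}\}$. Let $S_T$ denote the entries of $S$ at the positions in $T$. If $T$ has the property in the lemma, deleting the helped entries outside $T$ shows that $S^\circ+S_T$ is not refutable. Thus

$$\Pr[\sigma\ge R]\ \le\ \Pr[S^\circ+S_T\text{ is not refutable}],\qquad |T|\sim\mathrm{Bin}(R,\tfrac12). \tag{7}$$

On the event on the right, the problems in $S_T$ are shattered, so $|T|\le d$. The expected waiting time for $d+1$ heads of a fair coin is $2d+2$, which gives

$$\mathbb E\sigma\le\sum_{R\ge1}\Pr[\mathrm{Bin}(R,\tfrac12)\le d]=2d+1.$$

Together with (1) and (6), this proves (b). Part (c) also follows from (7), as shown in Appendix 2. $\square$

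The dependence on $p\tau$ in (c) is necessary. If $\Delta\ge3p/4$ and $1\le\tau<\infty$, Theorem 1 forces regret at least $p\tau/(4n)$ at $n=\tau$.

**Extension to General Losses.** Let $\ell$ be any loss with values in $[0,1]$, such as a partial-credit score. The *benefit* of an example is $\ell(g(x),y)-\ell(h(x),y)$. A vector of signs in $\{+,0,-\}$ on a list of problems is *feasible* if the benefits of some consistent labeling have these signs. Let $d_\ell$ be the supremum of the lengths of lists on which all $\{+,-\}$ vectors are feasible.

Weighted ERASE starts from the calibration benefits and assigns benefit $-1$ to the query. It accepts if the signs are infeasible. Otherwise it rejects if the total benefit is at most zero. If neither happens, it picks a positive entry with probability proportional to its value, sets it to $-1$, and repeats.

**Theorem 5.** *Let $\mathcal L_g$ and $\mathcal L_h$ be the expected losses of $g$ and $h$. For every admissible distribution, weighted ERASE has expected loss at most*

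$$\min\Big\{\mathcal L_g,\ \mathcal L_h+\frac{\max\{11d_\ell,20\}}{M+1}\Big\}.$$

The proof is in Appendix 3. Table 1 compares the rules for accuracy.

| Rule | Never below zero-shot | Worst-case regret |
|---|---|---|
| LMS3 rank threshold | not proved | no bound given |
| Hold-out test | up to a tolerance or failure probability | $O(1/\sqrt M)$ |
| Accept only when harm is logically excluded | exactly | can be $1$ for $d=1$ |
| **ERASE** | exactly | at most $(4d+2)/(M+1)$ |
| **Rule of Theorem 2** | exactly | at most $d/(M+1)$, optimal |

*Table 1: Comparison of rejection rules. The last three use the knowledge $\mathcal K$.*

ERASE has three further properties. 1) **Black-box Access:** it reads only final answers. 2) **No Parameters:** it needs neither $d$ nor $\tau$. 3) **Low Complexity:** for $N$ test problems it uses $2(M+N)$ LLM answers, and at most $M+1$ consistency tests per query.

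## 5 Case Study

We run no experiments. Instead, we work out the theory for five kinds of knowledge.

**No Knowledge.** If all lists are consistent, none is refutable. By Theorem 1, no safe rejection rule improves on zero-shot at any $M$. Some assumption is therefore unavoidable.

**Unique Answers.** Suppose we know only that each problem has one answer, as in mathematics. A consistent list is then refutable exactly when a helped problem occurs twice. Consider $K$ equally likely problems, with $p$ and $\Delta$ positive constants. The birthday bound gives $\tau=\Theta(\sqrt K)$. By Theorems 1 and 4, $\Theta(\sqrt K)$ calibration examples are necessary and sufficient for safely recovering a fixed fraction of the benefit. Looking up previously seen answers would require $\Omega(K)$.

**At Most One Hurt Entry.** Here $d\le1$. On a list of helped examples, it is always possible that the query is the exception, so a rule based on deduction never accepts. ERASE accepts once it has seen two helped examples.

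**An Unknown Condition on Features.** Suppose that an unknown affine threshold on $r$ features separates helped from hurt problems. The features could be the similarity and stability scores of Liu et al. (2024). Then $d\le r+1$, consistency is a linear program, and ERASE has regret at most $(4r+6)/(M+1)$.

The threshold may also be allowed to fail on $b$ entries of the benchmark. Sauer's lemma then gives $2^d\le\binom d{\le r+1}\binom d{\le b}$, so $d=O(r+b+1)$.

**A Learnable Class.** Suppose that the answers come from a binary class of VC dimension $d_{VC}$ with a polynomial-time empirical risk minimizer. A majority of three minimizers trained on disjoint samples of size $\Theta(M)$ has expected error $O(d_{VC}/M)$ (Aden-Ali et al. 2024). Train $h$ in this way on half of the data, and run ERASE on the other half. For any given $g$, this yields a polynomial-time learner whose expected error on every task is at most $\min\{1-\mathrm{Acc}_g,\ O(d_{VC}/M)\}$.

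## 6 Conclusion and Future Work

We characterized when demonstrations can be used with an exact guarantee against zero-shot prompting. The refutation time governs each task, the flip dimension gives the exact worst-case price, and ERASE attains that price up to a constant.

Our guarantees hold in expectation and require the knowledge $\mathcal K$ to be true. Theorem 1 uses safety on every randomly split benchmark. If safety is required only under i.i.d. sampling, all upper bounds remain valid and the order $d/M$ remains necessary in the worst case (Appendix 4), but we do not claim the task-by-task lower bound. It is open whether (4) can be achieved with polynomially many consistency tests. Theorem 4(c) needs about $p/\Delta$ times as many examples in the $\tau$ term.

## Appendix 1: Proof of Theorem 2

Fix an ordered list of problems $x_1,\dots,x_m$. Let $V\subseteq\prod_iA(x_i)$ be its set of consistent answer vectors, and write $\dim(v)$ for the dimension of the list labeled by $v$. A *line in direction $i$* is a maximal set of vectors in $V$ that agree outside position $i$. Lines in different directions count as different, so each vector lies on $m$ lines.

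For a finite nonempty $U\subseteq V$, let $N_i$ be the number of lines in direction $i$ that meet $U$. We first show that

$$\sum_{i=1}^mN_i\ \ge\ \sum_{v\in U}\big(m-\dim(v)\big). \tag{8}$$

**Step 1: A spanning set.** For $T\subseteq[m]$ and a pattern $c$ with $c_i\in A(x_i)\setminus\{g(x_i)\}$ for all $i\in T$, define $\chi_{T,c}(v)=\mathbf 1\{v_T=c\}$ on $U$. Let $\mathcal W$ be the span of those $\chi_{T,c}$ for which $(x_i)_{i\in T}$ is shattered.

We prove by induction on $|T|$ that $\mathcal W$ contains every function on $U$ that depends only on $v_T$. For $T=\emptyset$, it contains the constants. In general it suffices to treat the indicators $\mathbf 1\{v_T=u\}$ with $u\in U|_T$.

Suppose that $T$ is shattered. In such an indicator, replace each factor $\mathbf 1\{v_i=g(x_i)\}$ by $1-\sum_{y\ne g(x_i)}\mathbf 1\{v_i=y\}$, which is a finite sum on $U$. Expanding gives functions $\chi_{T,c}$ and functions of fewer coordinates. All of them lie in $\mathcal W$.

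Suppose that $T$ is not shattered. Then every nonempty subset of $U|_T$ contains a vector and a position such that no other vector of the subset differs from it only there. Removing such vectors one at a time orders $U|_T$ as $u_1,u_2,\dots$, with positions $i_1,i_2,\dots$. The function

$$\mathbf 1\{v\text{ agrees with }u_j\text{ on }T\setminus\{i_j\}\}$$

lies in $\mathcal W$ by the induction on $|T|$. It equals $\mathbf 1\{v_T=u_j\}$ plus some indicators $\mathbf 1\{v_T=u_l\}$ with $l<j$. By induction on $j$, every indicator lies in $\mathcal W$.

Taking $T=[m]$ gives $\mathcal W=\mathbb R^U$.

**Step 2: A matching.** Choose a basis of $\mathbb R^U$ from the spanning functions. Its evaluation matrix is invertible, so some term in the expansion of its determinant is nonzero. This term gives a bijection $v\mapsto(T_v,c_v)$ from $U$ to the basis with $\chi_{T_v,c_v}(v)=1$. Hence $v$ differs from $g$ throughout the shattered set $T_v$, and $|T_v|\le\dim(v)$.

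The basis functions with $i\notin T_v$ are linearly independent and constant on lines in direction $i$. There are therefore at most $N_i$ of them. Summing over $i$ gives $\sum_iN_i\ge\sum_v(m-|T_v|)$, which proves (8).

**Step 3: The rule.** We use the following form of Hall's theorem (Hall 1948). A possibly infinite family of finite sets has distinct representatives if the union of any $j$ of them has at least $j$ elements, for every finite $j$.

For each $v\in V$, take $m-\dim(v)$ copies of the set of lines through $v$. Inequality (8) verifies the condition. So we can assign every line to one of its vectors in such a way that each $v$ receives at least $m-\dim(v)$ lines. Fix one such assignment for every ordered list of problems.

The rule arranges the calibration examples and the query in uniformly random order. It deletes the calibration entries whose answers lie outside their menus. The remaining answers specify a line in the direction of the query, and the rule outputs the query coordinate of the vector assigned to that line. If there is no such line, it outputs $g(x)$.

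Let $S$ be consistent, with $m$ answers inside their menus. By linearity of expectation, we may use one common random order in all $n$ terms of $G(S)$. The $m$ queries with answers inside their menus then share the same ordered list and the same true vector $v$. The rule answers at least $m-\dim(S)$ of them correctly, while $g$ answers $m-|F(S)|$ correctly. Neither is correct on the other queries. This proves (3). $\square$

## Appendix 2: Proofs of Theorems 3 and 4(c)

For a task with $p>0$ and $\tau<\infty$, put $s=\lfloor4p\tau\rfloor+1$.

**Lemma 1.** *Let $C$ consist of $j\tau$ i.i.d. draws from $P$. Let $B$ consist of $js$ i.i.d. draws from $P_+$, independent of $C^\circ$. Then $C^\circ+B$ fails to be refutable with probability at most $(3/4)^j$.*

*Proof.* We may take $B$ independent of all of $C$. Splitting both lists into $j$ independent blocks reduces the claim to $j=1$.

Extend $B$ to an infinite i.i.d. sequence. Up to order, $C^\circ$ together with the first $w(C)+1$ terms is distributed as $\tau$ draws from $P$ and one from $P_+$. This list is refutable with probability at least $1/2$. It is contained in $C^\circ+B$ unless $w(C)\ge s$, which has probability at most $p\tau/s\le1/4$. $\square$

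### Proof of Theorem 3

**A validation test.** Let $\delta=(n+1)^{-3}$. For $w\ge0$, $z\ge1$ and $m=w+z$, define

$$\psi(w,z)=\mathbf 1\{w\ge z\}\cdot\min\Big\{1,\ \delta\,2^m\Big/\tbinom{m-1}{w}\Big\}.$$

Given a calibration list $D$, the test accepts with probability $\psi(w(D),z(D)+1)$. On a full list with counts $w,z$, its gain is

$$w\,\psi(w-1,z+1)-z\,\psi(w,z),$$

where terms with coefficient zero are omitted. Put $\kappa=\delta m2^m/\binom mw$. There are three cases.

- If $w<z$ or $z=0$, the negative term vanishes.
- If $z\ge1$ and $w\ge z+2$, the gain is $\min\{w,\kappa\}-\min\{z,\kappa\}\ge0$.
- If $z\ge1$ and $w\in\{z,z+1\}$, then $\binom mw\ge2^m/(m+1)$, so the gain is at least $-\kappa\ge-\delta m(m+1)$.

By (1), on any exchangeable list of length at most $n$, the test lowers accuracy by at most $\delta(n+1)=(n+1)^{-2}$.

Hoeffding's inequality gives $\binom{m-1}w\le\binom mw\le2^me^{-(w-z)^2/(2m)}$. Hence

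$$\psi(w,z)=1\quad\text{if }w\ge z\text{ and }(w-z)^2\ge6m\ln(n+1). \tag{9}$$

**The rule.** Split the calibration list into $C,B,D$, with $|C|=|B|=a=\lfloor M/3\rfloor$. Let $\mathcal E$ be the event that $C^\circ+B^+$ is refutable.

1. With probability $1/n$, run the rejection rule of Theorem 2 with calibration list $B+D$ and knowledge $\mathcal K_C=\{L:C+L\in\mathcal K\}$. If $C$ is inconsistent, reject.
2. Otherwise, run the validation test on $D$ if $\mathcal E$ holds, and reject if it does not.

**Safety.** Fix an admissible distribution. Given $C$, the remaining examples, including the test example, are exchangeable and $\mathcal K_C$-consistent. On $\mathcal E$, some erasure of $B^+$ is inconsistent with $C$. The helped problems among the remaining examples are then not shattered under $\mathcal K_C$, so (3) gives a gain of at least one. Off $\mathcal E$, the gain is nonnegative. Branch 1 therefore improves accuracy by at least $\Pr[\mathcal E]/n$.

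Given $C$ and $B$, the list formed by $D$ and the test example is exchangeable. Branch 2 thus lowers accuracy by at most $\Pr[\mathcal E](n+1)^{-2}$. Altogether,

$$\mathrm{Acc}-\mathrm{Acc}_g\ \ge\ \Pr[\mathcal E]\big(n^{-2}-(n+1)^{-2}\big)\ \ge\ 0.$$

**Acceptance.** Fix a task satisfying (4), and let $j=\lceil4\ln(4/\beta)\rceil$. Since $1/p\le p/\Delta^2$, a sufficiently large $c$ ensures $a\ge j\tau$ and $pa\ge2js$. By Chernoff's bound, $w(B)<js$ has probability at most $e^{-pa/8}\le\beta/4$. Lemma 1 now gives

$$\Pr[\mathcal E^c]\le\beta/4+(3/4)^j\le\beta/2.$$

Let $l=|D|\ge M/3$. An example is helped or hurt with probability at most $2p$. By Bernstein's inequality, for an absolute constant $c'>0$, the bounds

$$w(D)-z(D)\ge l\Delta/2,\qquad w(D)+z(D)\le4lp$$

both hold except with probability $2e^{-c'l\Delta^2/p}$. For large $c$, this is at most $\beta/2$, and also $l\Delta\ge4$.

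When the bounds hold, the arguments of $\psi$ satisfy $w-z\ge l\Delta/4$ and $m\le5lp$. Thus $(w-z)^2/m\ge l\Delta^2/(80p)$, and (9) applies for large $c$.

So Branch 2 accepts with probability at least $1-\beta$, independently of the query, and it improves accuracy by at least $(1-\beta)\Delta$. Branch 1 is safe and is used with probability $1/n$. Both claims follow. $\square$

### Proof of Theorem 4(c)

Assume $\tau<\infty$, and let $S$ consist of $n$ i.i.d. examples. We claim that for $j\ge1$ and $R=4js$,

$$\Pr[\sigma\ge R]\le e^{-j/2}+(3/4)^j. \tag{10}$$

Suppose first that $j\tau\le n$. The event $\sigma\ge R$ requires $w(S)\ge R$, and in that case we draw $T$ as in (7). By Hoeffding's inequality, $|T|<js$ has probability at most $e^{-js/2}$.

Let $B$ be the first $js$ entries of $S_T$ when these exist, and fresh draws from $P_+$ otherwise. The choice of $T$ depends on $S$ only through the helped positions. Hence $B$ is i.i.d. from $P_+$ and independent of the non-helped entries and their positions. Apply Lemma 1 with $C$ equal to the first $j\tau$ entries of $S$. Together with (7), this gives (10).

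Suppose next that $j\tau>n$. Then $pn<js/4$, so

$$\Pr[\sigma\ge R]\le\Pr[w(S)\ge R]\le(epn/R)^R\le(e/16)^R\le(3/4)^j.$$

This proves (10). Summing it gives

$$\mathbb E\sigma\le4s\Big(1+\sum_{j\ge1}\big(e^{-j/2}+(3/4)^j\big)\Big)\le23s.$$

By (1) and (6), the regret is at most $46s/n$. $\square$

## Appendix 3: Proof of Theorem 5

Let $b$ be the benefit vector of a consistent list of length $n$. Put $W=\sum_{b_i>0}b_i$ and $\Gamma=\sum_ib_i$. The gain is now $G=\sum_ib_i\Pr[\text{accept at }i]$. By exchangeability, it suffices to prove that $G\ge0$ and $\Gamma-G\le\max\{11d_\ell,20\}$.

Let $b^T$ be $b$ with the coordinates in $T$ set to $-1$, and let $\varphi$ denote the acceptance probability of the loop. At position $i$, the loop starts from $b^{\{i\}}$.

If $b_i<0$, then $b^{\{i\}}$ has the same signs and the same positive entries as $b$, and its sum is no larger. Running both loops with the same order of erasures shows that $\varphi(b^{\{i\}})\le\varphi(b)$. Hence

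$$G\ \ge\ \sum_{b_i>0}b_i\,\varphi(b^{\{i\}})-(W-\Gamma)\,\varphi(b).$$

If $\Gamma\le0$, then $\varphi(b)=0$ and $G\ge0$. If $\Gamma>0$, the sum equals $W\varphi(b)$, so $G\ge\Gamma\varphi(b)\ge0$. This proves safety, and it also proves the second bound when $\Gamma\le11d_\ell$.

Now let $\Gamma>11d_\ell$. Generate the order of erasures by independent exponential clocks, with rate $b_i$ at each positive coordinate. Let $T$ be the set of clocks that ring by time $t=\Gamma/(4W)\le1/4$. It contains each positive coordinate independently, with probability

$$\pi_i=1-e^{-b_it}\in\big[\tfrac78b_it,\ b_it\big].$$

So $|T|$ has mean in $[7\Gamma/32,\Gamma/4]$ and variance at most $\Gamma/4$.

Each erasure lowers the sum by at most two. Rejection therefore implies that $|T|>\Gamma/2$ or that the signs of $b^T$ are feasible. By Chebyshev's inequality, the first event has probability at most $4/\Gamma$.

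For the second event, generate $T$ as a uniform subset of a random set $Q$ that contains each positive coordinate independently with probability $2\pi_i$. Conditionally on $Q$, apply Pajor's lemma as in the proof of (7). This bounds the probability of feasibility by $\Pr[|T|\le d_\ell]$. Since $d_\ell<3\Gamma/32$, Chebyshev's inequality bounds the latter by $16/\Gamma$.

Thus $\Gamma-G\le\Gamma(1-\varphi(b))\le20$. $\square$

## Appendix 4: Safety under I.I.D. Sampling Only

**Proposition 1.** *For $5\le d\le8M$, there are $g,h,\mathcal K$ of flip dimension $d$ with the following property. Every rejection rule satisfying $\mathrm{Acc}\ge\mathrm{Acc}_g$ on all tasks has regret at least $d/(16M)$ on some task.*

*Proof.* Let the problems be $\mathbb F_3^d\cup\{*\}$. Put $g\equiv0$, $h(*)=0$, and $h=1$ elsewhere. For $\theta\in\mathbb F_3^d$, define the answer key

$$f_\theta(x)=\mathbf 1\{\langle\theta,x\rangle=0\},\qquad f_\theta(*)=0.$$

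A list is consistent if some $f_\theta$ labels it. The shattered lists are exactly the linearly independent lists of vectors, so the flip dimension is $d$.

Spread mass $\varepsilon=d/(8M)$ uniformly over $\mathbb F_3^d$, and put the rest on $*$. Draw $\theta$ uniformly, and condition on the query being a vector. Let $m$ be the number of vectors in the calibration list, and let $J$ be the event that the query lies in their span. Then

$$\mathbb E\,3^m=(1+2\varepsilon)^M\le e^{d/4},\qquad \Pr[J]\le3^{-d}e^{d/4}.$$

Off $J$, given everything the rule sees, the query is helped with probability $1/3$ and hurt with probability $2/3$. Averaging the assumption over $\theta$ gives

$$0\le\Pr[J]-\tfrac13\Pr[\text{accept},\,J^c],$$

and therefore $\Pr[\text{accept}]\le4\Pr[J]$.

Let $\alpha$ be the acceptance probability, given the problems, when the key is $f_0$. A uniform key agrees with $f_0$ on the calibration list with probability at least $3^{-m}$. Hence $\mathbb E[3^{-m}\alpha]\le4\Pr[J]$. By the Cauchy–Schwarz inequality and $\alpha\le1$,

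$$(\mathbb E\alpha)^2\le\mathbb E[3^{-m}\alpha]\ \mathbb E[3^m]\le4(\sqrt e/3)^d<\tfrac14 .$$

Under $f_0$, every vector is helped. The regret on this task is $\varepsilon(1-\mathbb E\alpha)\ge d/(16M)$. $\square$
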